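\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\avg}{\mathbb{E}}

\title{A Short Proof of Cluster Recovery\\ in the Geometric Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Galhotra, Mazumdar, Pal and Saha gave a condition under which counting
triangles recovers the two clusters of a geometric block model with radii
$\frac{a\log n}{n}$ and $\frac{b\log n}{n}$. We give a short proof of their
theorem, with the same constants. The vertices of a cluster that follow a given
vertex within the intra-cluster radius form a clique. Hence one binomial
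variable per vertex bounds all intra-cluster triangle counts, and also gives
connectivity. No case analysis or optimization over the length of an edge is
needed. The original algorithm does not specify the order in which edges are
chosen. We prove recovery in the whole range of the theorem for an explicit
order, and for every order when $b\ge\frac12$. We also show that for some
smaller $b$ the statement is false if the order is arbitrary.
\end{abstract}

\section{Introduction}
The \emph{stochastic block model} \cite{HLL} hides a partition in a random graph
whose edges are independent. For two equal clusters and logarithmic degrees, the
threshold for recovering the partition exactly is known \cite{ABH,MNS}. The
\emph{geometric block model} (GBM) of Galhotra, Mazumdar, Pal and Saha
\cite{GMPS} hides the partition in a random geometric graph \cite{Penrose}
instead. Such a graph has many triangles even when it is sparse. The main
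theorem of that paper \cite[Theorem~1]{GMPS} says that the clusters can be
recovered by comparing the number of triangles on an edge with a fixed
threshold.

The proof in \cite{GMPS} first determines the distribution of this number given
the length of the edge. Inside a cluster the answer is a binomial variable for
long edges and a sum of two binomial variables for short ones. Each summand is
estimated separately, and the resulting piecewise bound is minimized over the
length. Later work recovers the clusters in larger ranges of parameters with
other algorithms: see the journal paper of the same authors \cite{GMPS23}, Chien,
Tulino and Llorca \cite{CTL}, and Yu and Su \cite{YS}. These analyses also start
from the distribution of the count as a function of the length.

For the original theorem, the length of an edge can be ignored. This paper
contains the following.
\begin{itemize}
\item We bound all intra-cluster counts at once by the sizes of $n$ cliques, one
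for each vertex (Lemma~\ref{lem:in}). This replaces the conditional
distribution, its two cases and the minimization. The same cliques show that the
clusters are connected, so we need not assume, as \cite{GMPS} does, that the
graph is connected.

\item We deduce the theorem under its original hypothesis and with its original
threshold (Theorem~\ref{th:main}). The only result we quote is the Chernoff
bound for a binomial variable.

\item We account for the order in which the algorithm chooses edges, which
\cite{GMPS} leaves open. For $b\ge\frac12$ every order works, even one chosen
after seeing the graph. For all $b>0$ an explicit order works. The appendix,
which the proof does not use, shows that a restriction on the order cannot be
avoided.
\end{itemize}

Several ingredients are known. The binomial comparison in Lemma~\ref{lem:out} is
one half of \cite[Lemma~3]{GMPS}, and we reprove it. The Poisson form of the
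Chernoff bound is applied to the GBM in \cite{GMPS23,CTL,YS}. That one-sided
neighborhoods are cliques is a familiar property of unit interval graphs.
One-sided neighbors are used to study connectivity in \cite[Section~3.1]{GMPS23},
and \cite{YS} uses cliques to test non-adjacent pairs. The exponent
$(\sqrt\mu-\sqrt\lambda)^2$ below has the form familiar from the stochastic block
model \cite{ABH,MNS}.

\section{The Geometric Block Model}
\begin{definition}[Two clusters on the circle \cite{GMPS}]
Let $V=V_1\sqcup V_2$ with $|V_1|=|V_2|=n/2$. The vertices receive independent
uniform positions $X_u$ on the circle $\mathbb R/\mathbb Z$. Two vertices of the
same cluster are adjacent when their positions are within distance $r_s$, and
two vertices of different clusters are adjacent when their positions are within
distance $r_d$.
\end{definition}

We call the two kinds of edges \emph{intra-cluster} and \emph{inter-cluster}. The
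\emph{count} $C_{u,v}$ of an edge $(u,v)$ is the number of common neighbors of $u$
and $v$. Throughout,
\[
L=\log n,\qquad r_s=\frac{aL}{n},\qquad r_d=\frac{bL}{n},
\]
where $a>b>0$ are constants. (For $b=0$ the graph is disconnected, a case
excluded in \cite{GMPS}.) We take $n$ large, and we assume that the positions
are distinct, as they almost surely are. An event holds \emph{with high
probability} (w.h.p.) if its probability is $1-o(1)$. The task is to find
$\{V_1,V_2\}$ from the graph, without the positions.

\section{The Motif-Counting Algorithm}
The algorithm of \cite{GMPS} has two parameters $E_S\ge E_D$. It assigns the
vertices to two parts, one vertex at a time. Call an edge \emph{available} if
exactly one of its ends has been assigned, and define $\tau$ by
\[
\tau L=\frac{n(E_S+E_D)}{2}.
\]

\begin{algorithm}[H]
\caption{Motif counting \cite{GMPS}}\label{alg}
\begin{algorithmic}[1]
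\STATE Put an arbitrary vertex in the first part.
\WHILE{some vertex is unassigned}
\STATE Choose an available edge $(u,v)$, where $v$ is the unassigned end.
\STATE If $C_{u,v}>\tau L$, put $v$ in the part of $u$; otherwise put it in the
other part.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

In \cite{GMPS} the test in line~4 is written as
$|C_{u,v}/n-E_S|<|C_{u,v}/n-E_D|$. For $E_S>E_D$ this is the same test. In the
borderline case $E_S=E_D$ that formula rejects every edge whatever its count, so
we use the threshold form there too.

When an order has to be specified in line~3, we use the following one. It is
Prim's rule \cite{Prim} for a maximum spanning tree, with one step changed.

\medskip
\noindent{\bf Greedy order.} Choose an available edge of largest count, except
when exactly $n/2$ vertices are assigned; at that step choose one of smallest
count. Ties are broken arbitrarily.

\section{Analysis of the Algorithm}
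Put $\mu=a/2$ and $\lambda=2b$. We bound intra-cluster counts from below by
binomial variables of mean about $\mu L$, and inter-cluster counts from above by
binomial variables of mean about $\lambda L$.

For $m,t>0$ let
\[
I_m(t)=t\log\frac tm-t+m .
\]
As a function of $t$, this decreases strictly to $0$ at $t=m$ and then increases
strictly. The Chernoff bound \cite[Theorem~2.1]{JLR} states that a binomial
variable $Z$ of mean $M$ satisfies $\Pr(Z\le T)\le e^{-I_M(T)}$ for $0<T\le M$, and
$\Pr(Z\ge T)\le e^{-I_M(T)}$ for $T\ge M$. If $M=(m+o(1))L$ and $T=(t+o(1))L$ for
constants $m,t>0$, the right-hand side is $n^{-I_m(t)+o(1)}$.

\begin{lemma}\label{lem:in}
Fix $t\in(0,\mu)$ with $I_\mu(t)>1$. Then w.h.p.\ every intra-cluster edge has
count greater than $tL$, and each cluster induces a connected graph.
\end{lemma}
\begin{proof}
Let $A_u$ be the set of vertices of the cluster of $u$ that lie in the arc
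$(X_u,X_u+r_s]$. Then $|A_u|\sim\Bin(\frac n2-1,r_s)$, so
\[
\Pr(|A_u|\le tL+1)\le n^{-I_\mu(t)+o(1)}=o(1/n).
\]
Thus w.h.p.\ $|A_u|>tL+1$ for all $u$. Every intra-cluster edge can be written as
$(u,v)$ with $v\in A_u$. The set $A_u\cup\{u\}$ lies in an arc of length $r_s$, so
it is a clique, and $C_{u,v}\ge|A_u|-1>tL$. Also, since no $A_u$ is empty, each
vertex is adjacent to the next vertex of its cluster around the circle. Hence
both clusters are connected.
\end{proof}

\begin{lemma}\label{lem:out}
Fix $t>\lambda$. Then w.h.p.\ some inter-cluster edge has count at most $tL$. If
$I_\lambda(t)>1$, then w.h.p.\ all of them do.
\end{lemma}
\begin{proof}
Take $u,v$ in different clusters and fix their positions. Any third vertex is in
the cluster opposite to one of $u,v$, and to be a common neighbor it must lie
within $r_d$ of that one. These events are independent and have probability
$2r_d$, so $C_{u,v}$ is at most a $\Bin(n-2,2r_d)$ variable. Summing over $v$, a
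given vertex $u$ lies on an inter-cluster edge of count greater than $tL$ with
probability at most
\[
\frac n2\cdot 2r_d\cdot n^{-I_\lambda(t)+o(1)}=n^{-I_\lambda(t)+o(1)}=o(1).
\]
It lies on no inter-cluster edge with probability $(1-2r_d)^{n/2}\le n^{-b}$. This
gives the first claim, and a union bound over $u$ gives the second.
\end{proof}

It remains to check the constants. The hypothesis and the values of $E_S$ and
$E_D$ below are those of \cite[Theorem~1]{GMPS}.

\begin{theorem}\label{th:main}
Let $a>4b>0$ and $g(y)=y+\sqrt{2a-y}+\sqrt{2b-y}$. Set
\[
E_S=\min\Big(\frac a2-\sqrt a,\ a+b-\max_{0\le\nu\le2b}g(\nu)\Big)\frac{\log n}{n},
\qquad
E_D=\big(2b+\sqrt{6b}\big)\frac{\log n}{n},
\]
and suppose that $E_S\ge E_D$. Then with probability $1-o(1)$,
Algorithm~\ref{alg} in the greedy order recovers $V_1,V_2$ exactly, from any
starting vertex.

If moreover $I_{2b}(\tau)>1$, which is always so when $b\ge\frac12$, then with
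probability $1-o(1)$ every run of Algorithm~\ref{alg} recovers $V_1,V_2$,
whatever edges it chooses.
\end{theorem}
\begin{proof}
All that we need from the hypothesis is
\begin{equation}\label{eq:tau}
\lambda+\sqrt{3\lambda}\ \le\ \tau\ \le\ \mu-\sqrt{2\mu}.
\end{equation}
Since $I_m(m)=I_m'(m)=0$ and $I_m''(t)=1/t$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
I_m(m+c\sqrt m)=c^2\int_0^1\frac{1-y}{1+cy/\sqrt m}\,dy\qquad(c>-\sqrt m).
\end{equation}
For $c=-\sqrt2$ the right-hand side exceeds $1$. Hence $I_\mu(\tau)>1$ by
\eqref{eq:tau}.

\smallskip
\emph{Arbitrary order.} Suppose that $I_\lambda(\tau)>1$. By the two lemmas with
$t=\tau$, w.h.p.\ the graph is connected and the test in line~4 is correct on every
edge. So every run succeeds. For $c=\sqrt3$ the right-hand side of
\eqref{eq:taylor} increases with $m$. Therefore, when $\lambda=2b\ge1$,
\[
I_\lambda(\tau)\ge I_\lambda(\lambda+\sqrt{3\lambda})\ge I_1(1+\sqrt3)>I_1(e)=1 .
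\]

\emph{Greedy order.} Now let $b>0$ be arbitrary. By \eqref{eq:tau} we have
$\mu-\lambda>\sqrt2\,(\sqrt\mu+\sqrt\lambda)$, that is,
$\sqrt\mu-\sqrt\lambda>\sqrt2$. So for every $t>0$,
\begin{equation}\label{eq:sum}
I_\mu(t)+I_\lambda(t)=2I_{\sqrt{\mu\lambda}}(t)+(\sqrt\mu-\sqrt\lambda)^2>2 .
\end{equation}
Since $I_\mu(\tau)>1$ and $I_\mu(\mu)=0$, there is a point of $(\tau,\mu)$ at which
$I_\mu=1$, and there $I_\lambda>1$ by \eqref{eq:sum}. Take $t>\tau$ slightly below
this point, so that both $I_\mu(t)$ and $I_\lambda(t)$ exceed $1$. Apply both
lemmas at $t$, and the first claim of Lemma~\ref{lem:out} at $\tau$. Then w.h.p.\
the clusters are connected, all intra-cluster counts exceed $tL$, all
inter-cluster counts are at most $tL$, and the smallest inter-cluster count is at
most $\tau L$.

Whenever a cluster is partly assigned, an intra-cluster edge is available. An
available edge of largest count is then intra-cluster, and line~4 treats it
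correctly because $t>\tau$. The algorithm therefore begins by filling the cluster
of its starting vertex. At that moment $n/2$ vertices are assigned, and the
available edges are exactly the inter-cluster edges. The one chosen has count at
most $\tau L$, so it is treated correctly too. The second cluster is now partly
assigned, and it is filled in the same way as the first.
\end{proof}

\begin{remark}[Moving the threshold]
The greedy order computes counts for all edges, rather than for $n-1$ of them.
One can avoid this by changing the threshold instead: with $t$ in place of $\tau$,
every order succeeds. This needs only $\sqrt\mu-\sqrt\lambda>\sqrt2$, that is,
$\sqrt a-2\sqrt b>2$. Indeed, \eqref{eq:sum} then gives $I_\mu(\lambda)>2$, and the
argument above finds $t\in(\lambda,\mu)$ with $I_\mu(t)>1$ and $I_\lambda(t)>1$.
\end{remark}

\begin{remark}[The order matters for small $b$]
The proof in \cite{GMPS} uses the bound
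$\Pr(Z>(1+\delta)\avg Z)\le e^{-\delta^2\avg Z/3}$ with $\delta$ close to
$\sqrt{3/(2b)}$. This bound is not valid for large $\delta$.
Proposition~\ref{prop} in the appendix shows that w.h.p.\ some run fails whenever
$I_{2b}(\tau)<1$. Thus Theorem~\ref{th:main} gives recovery in every order wherever
that statement is true, except possibly on the curve $I_{2b}(\tau)=1$. On that
curve we prove recovery for the greedy order only.
\end{remark}

\begin{thebibliography}{10}

\bibitem{ABH}
E.~Abbe, A.~S. Bandeira, and G.~Hall.
Exact recovery in the stochastic block model.
\emph{IEEE Transactions on Information Theory}, 62(1):471--487, 2016.

\bibitem{CTL}
E.~Chien, A.~M. Tulino, and J.~Llorca.
Active learning in the geometric block model.
In \emph{Proceedings of AAAI}, pages 3641--3648, 2020. arXiv:1912.06570.

\bibitem{GMPS}
S.~Galhotra, A.~Mazumdar, S.~Pal, and B.~Saha.
The geometric block model.
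arXiv:1709.05510. Corrected full version of a paper in \emph{Proceedings of
AAAI}, 2018.

\bibitem{GMPS23}
S.~Galhotra, A.~Mazumdar, S.~Pal, and B.~Saha.
Community recovery in the geometric block model.
\emph{Journal of Machine Learning Research}, 24(338):1--53, 2023.

\bibitem{HLL}
P.~W. Holland, K.~B. Laskey, and S.~Leinhardt.
Stochastic blockmodels: first steps.
\emph{Social Networks}, 5(2):109--137, 1983.

\bibitem{JLR}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski.
\emph{Random Graphs}. Wiley, 2000.

\bibitem{MNS}
E.~Mossel, J.~Neeman, and A.~Sly.
Consistency thresholds for the planted bisection model.
In \emph{Proceedings of STOC}, pages 69--75, 2015.

\bibitem{Penrose}
M.~Penrose.
\emph{Random Geometric Graphs}. Oxford University Press, 2003.

\bibitem{Prim}
R.~C. Prim.
Shortest connection networks and some generalizations.
\emph{Bell System Technical Journal}, 36(6):1389--1401, 1957.

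\bibitem{YS}
F.~Yu and Y.~Su.
Exact recovery in the geometric block model via graph repair.
arXiv:2612.38401, 2026.

\end{thebibliography}

\section{Appendix}
\subsection{Failure of an arbitrary order}

\begin{proposition}\label{prop}
In the setting of Theorem~\ref{th:main}, suppose that $I_{2b}(\tau)<1$. Then
w.h.p.\ some inter-cluster edge $(u,v)$ has $C_{u,v}>\tau L$. A run of
Algorithm~\ref{alg} that starts at $u$ and chooses $(u,v)$ first therefore fails.
\end{proposition}
\begin{proof}
Fix $\epsilon\in(0,1)$ with $I_{(2-\epsilon)b}(\tau)<1$. Put $p=(2-\epsilon)r_d$ and
$k=\lfloor\tau L\rfloor+3$. Fix $\lfloor1/p\rfloor=n^{1-o(1)}$ disjoint arcs of
length $p$, and let $N$ be the number of them that hold exactly $k$ vertices. By
Stirling's formula,
\[
q:=e^{-np}\frac{(np)^k}{k!}=n^{-I_{(2-\epsilon)b}(\tau)+o(1)} .
\]
Since $k$ and $np$ are $O(L)$, the probabilities that one given arc, and that each
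of two given arcs, holds exactly $k$ vertices are
\[
\binom nk p^k(1-p)^{n-k}=(1+o(1))q,\qquad
\binom nk\binom{n-k}{k}p^{2k}(1-2p)^{n-2k}=(1+o(1))q^2 .
\]
So $\avg N\to\infty$ and $\operatorname{Var}N=o((\avg N)^2)$. By Chebyshev's
inequality, $N\ge1$ w.h.p.

Condition on the number of vertices in each arc, and take the first arc that
holds exactly $k$. Its central subarc of length $\epsilon r_d$ holds
$J\sim\Bin(k,\frac{\epsilon}{2-\epsilon})$ of them. Given the unordered set of all
$n$ positions, those of $V_1$ form a uniformly random half. Hence the central
subarc misses one of the clusters with probability at most
\[
\avg\,2^{1-J}=2\Big(1-\frac{\epsilon}{4-2\epsilon}\Big)^k=o(1).
\]
So w.h.p.\ it contains some $u\in V_1$ and some $v\in V_2$. Both are within
$(p+\epsilon r_d)/2=r_d$ of every point of the arc. Thus $(u,v)$ is an edge and
$C_{u,v}\ge k-2>\tau L$.
\end{proof}

\subsection{An example}
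Take $a=\frac{25}{4}$ and $b=\frac1{24}$. Then
$g(\nu)\le2b+\sqrt{2a}+\sqrt{2b}<4$ for $0\le\nu\le2b$, so the minimum defining
$E_S$ is $\frac a2-\sqrt a=\frac58$. This exceeds $2b+\sqrt{6b}=\frac7{12}$, so the
hypothesis of Theorem~\ref{th:main} holds strictly. However, $\tau=\frac{29}{48}$,
and since $\frac{29}{4}<e^2$,
\[
I_{2b}(\tau)=\frac{29}{48}\log\frac{29}{4}-\frac{25}{48}<\frac{33}{48}<1 .
\]
For these parameters, w.h.p.\ the greedy order recovers the clusters and some
other order does not.

\end{document}
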